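# How Much Does Physics Matter in PnP? Sharp Noise Thresholds for White-Noise Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolf, Fadili, Guo and He conclude from their recovery bounds that a Plug-and-Play (PnP) denoiser should be matched to the forward model. We prove a quantitative converse. Consider an injective linear model with Gaussian noise whose Fisher information has condition number $\kappa>1$ and $d$ eigenvalues near each end of its spectrum. A physics-agnostic method accesses the prior only through white-noise denoisers, evaluated with exponentially small round-off. In compensation, the noise variance of its data is divided by $c$.

For every such method with $e^{o(d)}$ calls, we construct an empirical prior on which the matched denoiser has exponentially small error, while the method cannot reduce the error of its starting point by a fixed fraction. With $K(t)=(1+t)^2/(4t)$, this happens:

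- for $c<K(\sqrt\kappa)$, with exact MMSE denoisers and a constant start;
- for $c<K(\kappa)$, with exact denoisers and a start that may depend on the signal but not on the noise;
- for $c<\kappa$, with denoisers whose training loss is exponentially close to optimal.

All three thresholds are sharp. Above them, one PnP step contracts the error for every compactly supported prior, up to a multiple of the Bayes risk and the excess training loss. For complete recovery, the worst-case factor is exactly $\kappa$ with trained denoisers and lies between $\kappa/4$ and $\kappa$ with exact ones.

## 1 Introduction

### 1.1 Problem statement and literature overview

Let $A\in\mathbb R^{m\times n}$ be injective, let $X\sim\mu$, and let $E\sim\mathcal N(0,\Sigma_E)$ be independent of $X$, with $\Sigma_E$ positive definite. We want to recover $X$ from
$$Y_c=AX+c^{-1/2}E,\qquad c\ge1. \tag{1}$$
The original problem is $c=1$. We call $c$ the *gain*. For integer $c$, it is the number of repeated measurements that have been averaged.

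PnP methods [2] alternate a data step with a denoiser $D$. Wolf, Fadili, Guo and He [1] study the iteration
$$x_{k+1}=D\big(x_k+\gamma B(y-Ax_k)\big), \tag{2}$$
where $D$ is the empirical MMSE denoiser for a noise covariance $\Sigma_\Upsilon$. Their bounds favour a well-conditioned $BA$ and the choice $\Sigma_\Upsilon=\gamma^2B\Sigma_EB^\top$. They infer that the denoiser must depend on the physics, and they leave tightness open.

Upper bounds for one iteration do not establish this necessity. A white-noise denoiser might do equally well with another matrix $B$, a noise schedule, or a different algorithm. It might also catch up after a slight reduction of the noise. We therefore ask how large a gain white-noise denoisers need in order to compete with the matched denoiser at $c=1$.

### 1.2 Contributions

Let $\kappa$ be the condition number of $A^\top\Sigma_E^{-1}A$, and let $\operatorname{mmse}(\mu)$ be the Bayes risk at $c=1$. As in [1], we seek a contraction estimate with an error floor. For a start $X_0$ and an output $\widehat X$, it reads
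$$\mathbb E\|\widehat X-X\|^2\le q\,\mathbb E\|X_0-X\|^2+C\operatorname{mmse}(\mu), \tag{3}$$
where $q<1$ and $C$ depend neither on the prior nor on the dimension. We determine when (3) becomes achievable in three settings. Here $K(t)=(1+t)^2/(4t)$ is the Kantorovich constant.

| Case | Denoisers | Start $X_0$ | Threshold for $c$ |
|---|---|---|---|
| (a) | exact MMSE | constant | $K(\sqrt\kappa)$ |
| (b) | exact MMSE | any start independent of the noise | $K(\kappa)$ |
| (c) | nearly optimal training loss | either | $\kappa$ |

Above each threshold, one explicit PnP step suffices (Theorem 2). In case (c), the excess training loss is added to (3).

Below each threshold, every method needs exponentially many calls on some prior (Theorem 1). The lower bounds assume many eigenvalues near both ends of the spectrum and an exponentially small round-off error. They allow arbitrary adaptive inputs, arbitrary noise levels and unlimited computation.

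All three thresholds exceed $1$ for every $\kappa>1$. Thus any fixed amount of anisotropy can separate matched from white-noise denoisers exponentially.

### 1.3 Relation to prior work

The closest negative results concern posterior sampling with diffusion priors. Gupta et al. [3] prove cryptographic hardness. Bruna and Han [4] derive hardness for ill-conditioned problems from Ising models, and Moitra, Risteski and Rohatgi [5] extend it to rank-one quadratic tilts. These results rest on complexity assumptions and do not determine the noise reduction that removes the obstruction. Ours concern point estimation, are unconditional, and give sharp constants. In exchange, they treat the denoiser as a black box.

Xun and Price [6] prove query lower bounds for unconditional diffusion sampling. We borrow their use of random codebooks, the masking of an approximate denoiser on atypical inputs, and the coupling with an uninformative oracle. Exact denoisers cannot be masked. For them we add decoy atoms of exponentially small total mass to the prior itself.

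The role of anisotropic denoisers in posterior scores is made explicit in [7]. A separation between isotropic and anisotropic guidance within a parametric model appears in [8].

Our data steps have precedents. Noise whitening through $B$ is due to Leterme et al. [9]. Garber and Tirer [10] interpolate between back-projection and the gradient step. Whitening by adding noise appears in [4, 11], so Theorem 2(c) is a known observation, and our contribution there is its optimality. Related classical topics are mismatched nearest-neighbour decoding [12] and the inefficiency of ordinary least squares, where $K$ also occurs [13].

### Notation

We write $\langle x,y\rangle_U=x^\top Uy$ and $\|x\|_U^2=\langle x,x\rangle_U$. The letter $G$ denotes a standard Gaussian vector. An *empirical measure* is the uniform distribution on a finite list, with repetitions allowed.

## 2 Matched and physics-agnostic denoisers

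Set $P=A^\top\Sigma_E^{-1}A$ and $A^\dagger=P^{-1}A^\top\Sigma_E^{-1}$. After rescaling the signal, $\lambda_{\min}(P)=1$ and $\lambda_{\max}(P)=\kappa$. We assume $\kappa>1$. The statistic
$$Z_c=A^\dagger Y_c=X+(cP)^{-1/2}G$$
is sufficient, because $Y_c-AZ_c$ is independent of $(X,Z_c)$. The benchmark is
$$\operatorname{mmse}(\mu)=\mathbb E\|X-\mathbb E[X\mid Z_1]\|^2 .$$
Iteration (2) attains it in one step with the matched choice $B=A^\dagger$, $\gamma=1$, $\Sigma_\Upsilon=P^{-1}$.

The MMSE denoiser for white noise of variance $1/\beta$ is
$$D_\beta(z)=\frac{\int x\,w(x)\,d\mu(x)}{\int w(x)\,d\mu(x)},\qquad w(x)=\exp\Big(\beta\langle z,x\rangle-\frac\beta2\|x\|^2\Big). \tag{4}$$
For a measurable family $F=(F_\beta)_{\beta>0}$, define
$$\mathcal E(F)=\sup_{\beta>0}\ \mathbb E\big\|(F_\beta-D_\beta)(X+\beta^{-1/2}G)\big\|^2 .$$
This is the largest amount by which the population training loss of $F_\beta$ exceeds the optimum.

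An *agnostic method* is a randomized procedure that knows $A$, $\Sigma_E$ and $c$. It receives $Y_c$ and $X_0$, makes adaptive calls $(z,\beta)\mapsto F_\beta(z)$, and returns $\widehat X$. It has no other access to $\mu$.

## 3 Main results

### 3.1 Main assumptions

The lower bounds use two assumptions, with parameters $d\in\mathbb N$ and $\delta>0$.

**(A1)** $P$ has at least $d$ eigenvalues in $[1,1+\delta]$ and at least $d$ in $[\kappa-\delta,\kappa]$.

**(A2)** The method makes at most $e^{\delta d}$ calls. Each answer carries an independent round-off error $\mathcal N(0,\varepsilon^2I_n)$, where $\varepsilon=e^{-\delta d}$.

Assumption (A1) says that the conditioning is not caused by a few exceptional directions. For example, take white noise and the periodic blur $(Ax)_i=2x_i+x_{i+1}$ with $n$ even. For fixed $\delta$, (A1) holds with $d$ proportional to $n$, and the three thresholds are $4/3$, $25/9$ and $9$. The round-off in (A2) prevents a method from reading the data set off the digits of an exact real answer.

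The upper bounds use only the following assumption.

**(A3)** $\mu$ has compact support, $X_0$ is square integrable, and $(X,X_0)$ is independent of $E$.

### 3.2 Lower bounds for agnostic methods

Let $\Pi$ be the orthogonal projector onto the span of $d$ leading eigenvectors of $P$.

**Theorem 1.** *Let $\kappa>1$, $c\ge1$ and $\eta\in(0,1)$, and consider one of the following cases:*

- *(a) $c<K(\sqrt\kappa)$ and $X_0=0$;*
- *(b) $c<K(\kappa)$ and $X_0=\Pi X$;*
- *(c) $c<\kappa$ and $X_0=0$.*

*There are $\delta>0$ and $d_0$, depending only on $(\kappa,c,\eta)$, with the following property. For every $d\ge d_0$, every model satisfying (A1) and every agnostic method satisfying (A2), there are an empirical measure $\mu$ in the centred ball of radius $\sqrt d$ and a family $F$ such that*
$$\operatorname{mmse}(\mu)\le e^{-\delta d},\qquad \mathbb E\|X_0-X\|^2\ge\delta d,\qquad \mathbb E\|\widehat X-X\|^2\ge(1-\eta)\,\mathbb E\|X_0-X\|^2 .$$
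*In cases (a) and (b), $F$ is the exact family (4). In case (c), $\mathcal E(F)\le e^{-\delta d}$.*

Choosing $\eta<1-q$ shows that (3) fails for any fixed $q<1$ and $C$ once $d$ is large.

**Remark 1.** The Wasserstein theorem of [1] comes from a mean-square recursion. Its additive terms are the Bures mismatch, the sampling error and the denoising risk. For $\Sigma_\Upsilon=\sigma^2I_n$ and signal radius $M>\sigma$, contraction is obtained under $\kappa(BA)<(1-\sigma^4/M^4)^{-1/2}$. This condition degenerates as $M/\sigma$ grows, and one might hope to replace it by a fixed bound such as $\kappa(BA)\le1.01$.

Theorem 1(a) at $c=1$ rules this out under (A2). Take $B=P^{1/2}A^\dagger$ and $\gamma=\sigma=1/\kappa$. Then $BA$ has condition number $\sqrt\kappa$, which may be arbitrarily close to $1$. The Bures and sampling terms vanish, and the denoising risk is at most $\operatorname{mmse}(\mu)$. Yet for any prescribed $k\le e^{\delta d}$, there is a prior for which this risk is exponentially small and the $k$-th iterate has mean squared error of order $M^2$.

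### 3.3 Matching recovery guarantees

Consider one relaxed PnP step with independent centred Gaussian noise $W$:
$$\widehat X=X_0+\Gamma\Big[F_\beta\big(X_0+B(Y_c-AX_0)+W\big)-X_0\Big]. \tag{5}$$

**Theorem 2.** *Assume (A3). In each case below, $\beta$, $B$, $\Gamma$ and the covariance of $W$ can be chosen independently of $\mu$. The constants $q<1$ and $C$ depend only on $(\kappa,c)$.*

- *(a) If $c>K(\sqrt\kappa)$, $F=D$ and $X_0$ is constant, then (3) holds, with $B$ a multiple of $P^{1/2}A^\dagger$.*
- *(b) If $c>K(\kappa)$ and $F=D$, then (3) holds, with $B=(1-\frac\rho2)A^\dagger+\frac{\rho}{2\beta}A^\top\Sigma_E^{-1}$ for suitable $\rho\in(0,1)$ and $\beta>\kappa$.*
- *(c) If $c\ge\kappa$, then $\mathbb E\|\widehat X-X\|^2\le\operatorname{mmse}(\mu)+\mathcal E(F)$, with $B=A^\dagger$.*

In all cases $\|\Gamma\|\le1$, so round-off as in (A2) adds at most $n\varepsilon^2$ to the error.

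**Remark 2.** For orthogonal $A$, the matrix in (a) is a multiple of $A^\top\Sigma_E^{-1/2}$, the choice of [9] highlighted in [1]. This choice therefore attains the optimal threshold from a constant start. Near the threshold in (b), the matrix is approximately the average of back-projection and a normalized gradient step.

**Remark 3.** Suppose the goal is complete recovery, meaning an error comparable to $\operatorname{mmse}(\mu)$ up to exponentially small terms. For denoisers known only to have nearly optimal loss, the required gain is exactly $\kappa$. For exact denoisers, it lies in $[K(\kappa),\kappa]$ by Theorems 1(b) and 2(c), and $K(\kappa)>\kappa/4$. We do not close this last gap. Theorem 2(b) cannot be iterated on the same data, because its output depends on $E$.

## 4 Properties of random codes and Gibbs measures

Under (A1), let $V_1=\operatorname{ran}\Pi$, and let $V_2$ be spanned by $d$ eigenvectors with the smallest eigenvalues. These spaces are orthogonal for small $\delta$. Put $p_1=\kappa$ and $p_2=1$, and write $x^{(k)}$ for the component of $x$ in $V_k$.

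On $V_1\oplus V_2$, the weight in (4) factors as $w(x)=w_1(x^{(1)})\,w_2(x^{(2)})$. For a call $(z,\beta)$, set $\tau_k=\beta\|z^{(k)}\|/\sqrt d$.

Let $S=sd$, and let $S_1,S_2$ be fixed positive multiples of $S$. A *word* in $V_k$ is a uniformly random element $h$ of $\{\pm\sqrt{S_k/d}\}^d$, in the eigenbasis. Hoeffding's lemma gives
$$\mathbb E\,e^{\langle v,h\rangle}\le e^{S_k\|v\|^2/(2d)} . \tag{6}$$

Constants are chosen in the following order: first all those other than $s$ and $\delta$, then a small $s>0$, then a small $\delta$, and finally a large $d_0$. A quantity is *negligible* if it is at most $e^{-ad}$ for $d\ge d_0$, where $a>0$ does not depend on $\delta$, the model or the method.

### 4.1 Recognizing and hiding a word

The first lemma is the usual random coding argument.

**Lemma 3.** *Let $0<R<p_k$, and let $X^{(k)}=h$ be a word. There is a test of candidate words, based on $Z_1^{(k)}$, that rejects $h$ with negligible probability. It accepts an independent word with probability at most $e^{-RS_k/2}$ times a negligible quantity.*

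*Proof.* Choose $p\in(R,p_k)$ and $t\in(0,1)$ with $R':=p(1-t)^2/(1+t)>R$. For small $\delta$, we can add noise to $Z_1^{(k)}$ to obtain $U=h+p^{-1/2}G$. Accept a candidate $h'$ if
$$\|U\|^2\le(1+t)d/p\quad\text{and}\quad\langle U,h'\rangle\ge(1-t)S_k .$$
For small $s$, Gaussian concentration shows that $h$ is rejected with negligible probability. Given $U$, (6) shows that an independent word is accepted with probability at most $e^{-R'S_k/2}$. ∎

**Lemma 4.** *Let $b>\sqrt{cp_k}$, and let $X^{(k)}=h$ be a word. Let $v\in V_k$ be a function of $Z_c^{(k)}$ and of variables independent of $(h,Z_c^{(k)})$. Except with negligible probability,*
$$\langle v,h\rangle\le\frac{bS_k}{\sqrt d}\|v\|,\qquad\text{and hence}\qquad\|v-h\|^2\ge\Big(1-\frac{b^2S_k}{d}\Big)S_k .$$

*Proof.* Choose $p,b'$ with $\sqrt{cp_k}<\sqrt p<b'<b$. For small $\delta$, $Z_c^{(k)}$ can be generated by adding independent noise to $U=h+p^{-1/2}G$. We may therefore regard $v$ as a function of $U$ and independent variables.

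Put $\sigma^2=S_k/d$. Given $U$, the coordinates of $h$ are independent with means $\bar h_i=\sigma\tanh(p\sigma U_i)$. Thus $\|\bar h\|\le p\sigma^2\|U\|$. For small $s$, we have $\|U\|\le b'\sqrt d/p$ except with negligible probability, and then $\|\bar h\|\le b'S_k/\sqrt d$. Hoeffding's inequality gives
$$\Pr\Big(\langle v,h-\bar h\rangle>(b-b')S_k\|v\|/\sqrt d\Big)\le e^{-(b-b')^2S_k/2}.$$
This proves the first claim. For the second, expand $\|v-h\|^2$ and minimize over $\|v\|$. ∎

### 4.2 Decoys

The next lemma provides a fixed measure that has substantial weight at every call.

**Lemma 5.** *Let $b,r,u>0$. There is an empirical measure $\pi$ on the sphere of squared radius $bS_k/r$ in $V_k$ such that every call satisfies*
$$\int w_k\,d\pi\ge\exp\Big(S_k\Big[b\tau_k-\frac{b\beta}{2r}-\frac{br}2-u\Big]\Big).$$

*Proof.* Put $y=\sqrt{brS_k/d}$, which is small for small $s$. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

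A cap of the unit sphere with angular radius $\arccos y$ projects onto a $(d-1)$-dimensional ball of radius $\sqrt{1-y^2}$. The sphere has area $d\omega_d\le2d\omega_{d-1}$. Hence the cap has normalized measure at least $(1-y^2)^{d/2}/(2d)$.

By the Glivenko–Cantelli theorem for half-spaces, some empirical measure $\pi$ on the stated sphere gives every cap of this angular radius a mass of at least
$$\frac{(1-y^2)^{d/2}}{4d}\ge e^{-(br/2+u)S_k}.$$
The inequality holds for small $s$ and large $d$. On the cap centred in the direction of $z^{(k)}$, we have $\beta\langle z^{(k)},h\rangle\ge b\tau_kS_k$. Integrating over that cap proves the claim. If $z^{(k)}=0$, any cap will do. ∎

We also use an elementary fact. If $0\ne\nu^-\le\nu$ are finite measures on the ball of radius $\sqrt d$, then
$$\big\|\operatorname{bar}(\nu)-\operatorname{bar}(\nu^-)\big\|\le2\sqrt d\,\big(1-|\nu^-|/|\nu|\big), \tag{7}$$
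where $\operatorname{bar}$ is the barycentre and $|\cdot|$ is the total mass.

### 4.3 A change of measure

The upper bounds use the following form of the Donsker–Varadhan inequality.

**Lemma 6.** *Let $\nu_0$ be a random probability measure on a fixed compact set, and let $X_0$ be square integrable. Let $\xi\sim\mathcal N(0,\Xi)$ be independent of $(\nu_0,X_0)$. Let $f$ be a random quadratic polynomial with integrable coefficients, and let $\nu\propto e^f\nu_0$ be a probability measure. With $\phi(x)=\langle\xi,x-X_0\rangle-\frac12\|x-X_0\|_\Xi^2$,*
$$\mathbb E\log\int e^f\,d\nu_0\le\mathbb E\int(f-\phi)\,d\nu .$$

*Proof.* Jensen's inequality under $\nu$ gives
$$\log\int e^\phi\,d\nu_0\ge\log\int e^f\,d\nu_0+\int(\phi-f)\,d\nu .$$
Since $\mathbb E\int e^\phi d\nu_0=1$, the left side has nonpositive expectation. ∎

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1: the common argument

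Each construction draws a random codebook and defines a family $F$ and a prior
$$\mu=(1-\alpha)\mu_{\rm code}+\alpha\mu_{\rm dec},$$
where $\alpha\ge0$ is rational and negligible. Both parts are empirical measures on $V_1\oplus V_2$, so $\mu$ is empirical. All atoms have squared norm $O(S)$, which is at most $d$ for small $s$.

Draw $X$ from $\mu_{\rm code}$. We obtain a family $F^-$ by deleting certain terms, including that of $X$, from the sums defining $F$. The *blind run* is the run of the method on the same data with $F^-$ in place of $F$.

The *hidden blocks* are $V_1$ and $V_2$ in cases (a) and (c), and $V_2$ in case (b). On a hidden block, the blind run will depend on $X^{(k)}$ only through $Z_c^{(k)}$. Lemma 4 thus applies to each of its calls and to its output.

We verify two properties, with probabilities averaged over the codebook.

**(P1)** Given the codebook, $X$ can be identified from $Z_1$ with negligible error probability.

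**(P2)** There is a negligible $\zeta$ such that each call of the blind run satisfies $\|F_\beta(z)-F^-_\beta(z)\|\le\zeta$, except with probability $\zeta$.

These properties imply the theorem as follows. On the code, $\|X_0-X\|^2$ equals the sum $S_*$ of $S_k$ over the hidden blocks. By Lemma 4, for small $s$, the blind output has squared error at least $(1-\eta/2)S_*$ except with negligible probability.

Two Gaussians with covariance $\varepsilon^2I_n$ and means within distance $\zeta$ have total variation distance at most $\zeta/\varepsilon$. Condition on the codebook, the signal, the data and the coins of the method, and couple the answers in the two runs maximally until they first differ. By (P2), the runs differ with probability at most
$$e^{\delta d}\big(\zeta+\zeta e^{\delta d}\big),$$
which tends to zero for small $\delta$. So the actual squared error is below $(1-\eta/2)S_*$ with probability $o(1)$.

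By (P1), and because $\alpha$ is negligible, the average of $\operatorname{mmse}(\mu)$ is negligible. Markov's inequality gives one codebook for which both $\operatorname{mmse}(\mu)$ and the probability just bounded are at most three times their averages. For this codebook and $X\sim\mu$,
$$\mathbb E\|\widehat X-X\|^2\ge(1-o(1))(1-\eta/2)S_*,\qquad\mathbb E\|X_0-X\|^2=S_*+O(\alpha d).$$
Taking $\delta$ small and $d_0$ large gives the three stated inequalities. In case (c), we must also bound $\mathcal E(F)$.

### 5.2 Proof of Theorem 1(a)

Put $r=\kappa^{1/4}$, $S_1=S$ and $S_2=r^2S$. The hypothesis is $2\sqrt c\,r<1+r^2$. By continuity, there are $b_k>\sqrt{cp_k}$ and $R_k\in(0,p_k)$ with
$$b_1+r^2b_2<r(1+r^2),\qquad r(b_1+r^2b_2)<R_1+r^2R_2. \tag{8}$$
Indeed, at the limiting values both inequalities reduce to the hypothesis.

Let $\mu_{\rm code}$ be uniform on $N=\lceil e^{(R_1S_1+R_2S_2)/2}\rceil$ points whose components in $V_1$ and $V_2$ are independent words. Apply Lemma 3 on both blocks. The two tests are independent, so a union bound over the wrong points gives (P1).

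Let $\mu_{\rm dec}=\pi_1\otimes\pi_2$, where $\pi_k$ comes from Lemma 5 with parameters $(b_k,r,u)$. Set $\alpha=1/\lceil e^{uS}\rceil$ and $F=D$. To obtain $F^-$, delete the term of $X$.

At any call of the blind run, Lemma 4 gives $w(X)\le\exp\sum_kS_k(b_k\tau_k-\beta/2)$, except with negligible probability. By Lemma 5,
$$\frac{w(X)/N}{\int w\,d\mu_{\rm dec}}\le\exp\sum_{k=1}^2S_k\Big[\frac\beta2\Big(\frac{b_k}r-1\Big)+\frac{b_kr-R_k}2+u\Big].$$
The first inequality in (8) makes the total coefficient of $\beta$ negative. The second makes the remaining terms sum to at most $-2uS$ if $u$ is small. The deleted term thus has relative weight at most $e^{-2uS}/\alpha\le2e^{-uS}$, and (7) gives (P2). ∎

### 5.3 Proof of Theorem 1(b)

In this construction, decoys in the first block defeat every call with $\beta$ noticeably below $\kappa$. For larger $\beta$, the method knows too little about the second block to outweigh the decoys there.

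**Parameters.** The hypothesis is $2\sqrt{c\kappa}<\kappa+1$, and it implies $c<\kappa$. Choose $b,r,R_1,R_2$ with
$$\sqrt c<b<r,\qquad r^2<R_1<\kappa,\qquad0<R_2<1,\qquad3u:=\frac{r^2+R_2}2-br>0 .$$
Note that $r>b>1$. Put $C_0=b+br/2+u$. Choose $\lambda\in(1,R_1/r^2)$ and then $L$ so that
$$\frac{(\lambda-1)L}{2}\Big(\frac{R_1}\lambda-r^2\Big)\ge C_0+2u. \tag{9}$$
Set $S_1=LS$, $S_2=S$, $N_k=\lceil e^{R_kS_k/2}\rceil$ and $\alpha=1/\lceil e^{uS}\rceil$.

**The prior.** Draw independent words $a_i\in V_1$ and $h_{ij}\in V_2$ for $i\le N_1$ and $j\le N_2$. Let $\nu_i$ be uniform on $(h_{ij})_j$. Take $\pi$ on $V_2$ from Lemma 5 with parameters $(b,r,u)$, and put $\bar\pi=\frac12(\delta_0+\pi)$. Define
$$\mu_{\rm code}=\frac1{N_1}\sum_i\delta_{a_i}\otimes\nu_i,\qquad\mu_{\rm dec}=\frac1{3N_1}\sum_i(\delta_0+\delta_{a_i}+\delta_{\lambda a_i})\otimes\bar\pi .$$
Write $X=(a_{i^*},h_{i^*j^*})$. Lemma 3 identifies first $i^*$ and then $j^*$, which gives (P1).

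Take $F=D$, and obtain $F^-$ by deleting the whole term $\delta_{a_{i^*}}\otimes\nu_{i^*}$. The start $X_0=(a_{i^*},0)$ and the family $F^-$ are independent of the deleted words. Fix a call of the blind run, and put $\tau=\tau_2$ and $\tau_+=\max(\tau,1)$.

**Weight of the deleted words.** Write $\beta z^{(2)}=\tau v$ with $\|v\|=\sqrt d$. Except with negligible probability,
$$e^{\langle v,h_{i^*j^*}\rangle}\le e^{bS},\qquad\sum_{j\ne j^*}e^{\langle v,h_{i^*j}\rangle}\le e^{bS}. \tag{10}$$
The first bound is Lemma 4. For the second, the words with $j\ne j^*$ are independent of $v$. By (6), their sum has expectation at most $(N_2-1)e^{S/2}\le e^S$, and Markov's inequality applies because $b>1$.

Assume (10). For $\tau\ge1$, use $\sum_j t_j^\tau\le(\sum_j t_j)^\tau$ on the second sum. For $\tau<1$, use $t^\tau\le1+t$. In both cases $\sum_je^{\tau\langle v,h_{i^*j}\rangle}\le4e^{b\tau_+S}$, so
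$$\int w_2\,d\nu_{i^*}\le4\exp\Big(S\Big[b\tau_+-\frac\beta2-\frac{R_2}2\Big]\Big). \tag{11}$$

**Weight of the decoys.** Put $\psi(t)=bt-\frac{b\beta}{2r}-\frac{br}2-u$. Lemma 5 gives
$$\int w_2\,d\bar\pi\ge\tfrac12\max\big(1,e^{S\psi(\tau)}\big). \tag{12}$$
Keep all the decoys with first component $0$, together with the other two decoys of index $i^*$. Writing $a=a_{i^*}$, this gives
$$\int w\,d\mu_{\rm dec}\ge\frac13\Big(1+\frac{w_1(a)+w_1(\lambda a)}{N_1}\Big)\int w_2\,d\bar\pi. \tag{13}$$

**Calls with $\beta\ge r^2$.** Here $\psi(1)\le b-br<0$, so the right side of (12) is at least $\frac12e^{S\psi(\tau_+)}$. Since $b<r$,
$$\frac{\int w_2\,d\nu_{i^*}}{\int w_2\,d\bar\pi}\le8\exp\Big(S\Big[-\frac\beta2\Big(1-\frac br\Big)+\frac{br-R_2}2+u\Big]\Big)\le8e^{-2uS}.$$
Using the term $w_1(a)/N_1$ in (13), we obtain
$$\frac{w_1(a)}{N_1}\int w_2\,d\nu_{i^*}\le24e^{-2uS}\int w\,d\mu_{\rm dec}. \tag{14}$$

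**Calls with $\beta<r^2$.** Since $\tau_+-\tau\le1$ and $b<r$, (11) and (12) give
$$\int w_2\,d\nu_{i^*}\le8e^{C_0S}\int w_2\,d\bar\pi .$$
The first block compensates for this factor. By $1+t\ge t^{1/\lambda}$ and (9),
$$1+\frac{w_1(\lambda a)}{N_1}\ge\Big(\frac{w_1(\lambda a)}{N_1}\Big)^{1/\lambda}=\frac{w_1(a)}{N_1}\,N_1^{1-1/\lambda}e^{-\beta(\lambda-1)LS/2}\ge\frac{w_1(a)}{N_1}\,e^{(C_0+2u)S}.$$
Together with (13), this gives (14) again.

In both cases, the deleted terms have relative weight at most $24e^{-2uS}/\alpha\le48e^{-uS}$. Inequality (7) gives (P2). ∎

### 5.4 Proof of Theorem 1(c)

Choose $b>0$, $\beta_0$ and $R$ with $c<b^2<\beta_0<R<\kappa$. Then choose $L$ with $RL>\beta_0(L+1)$. Set
$$S_1=LS,\quad S_2=S,\quad M^2=S_1+S_2,\quad N=\lceil e^{RS_1/2}\rceil,\quad g=\frac{RS_1-\beta_0M^2}{6}.$$
The number $g$ is a positive multiple of $d$. Let $\alpha=0$, and let $\mu$ be uniform on points $x_1,\dots,x_N$ whose two components are independent words. Lemma 3 on $V_1$ gives (P1).

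Say that a call $(z,\beta)$ *admits* $x_j$ if
$$\begin{cases}w(x_j)\le Ne^{-2g},&\text{when }\beta\le\beta_0,\\[2pt]\langle z^{(2)},x_j^{(2)}\rangle>bS\|z^{(2)}\|/\sqrt d,&\text{when }\beta>\beta_0.\end{cases}$$
Define
$$F_\beta(z)=\operatorname{bar}\Big(e^{-g}\delta_0+\frac1N\sum_{j\ \rm admitted}w(x_j)\,\delta_{x_j}\Big).$$

**Training loss.** Let $z=X+\beta^{-1/2}G$. We first show that $X$ is admitted except with negligible probability, uniformly in $\beta$ and in the codebook.

If $\beta\le\beta_0$, then $\log w(X)\sim\mathcal N(\beta M^2/2,\beta M^2)$. Also $\log N-2g\ge\beta_0M^2/2+g$. The failure probability is therefore at most $e^{-g^2/(2\beta_0M^2)}$.

If $\beta>\beta_0$, then for any fixed $t>0$, except with negligible probability,
$$\langle z^{(2)},X^{(2)}\rangle\ge(1-t)S,\qquad\|z^{(2)}\|/\sqrt d\le\sqrt s+(1+t)\beta_0^{-1/2}.$$
Because $b<\sqrt{\beta_0}$, these bounds imply admission for small $t$ and $s$.

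Now put $\mathcal W=\int w\,d\mu$, and let $\chi(z)$ be the posterior mass of the points that are not admitted. Compare both $F_\beta(z)$ and $D_\beta(z)$ with the barycentre of $e^{-g}\delta_0+w\mu$. By (7) and the trivial bound $\|F_\beta-D_\beta\|\le2\sqrt d$,
$$\|F_\beta(z)-D_\beta(z)\|^2\le4d\big(\chi(z)+e^{-g}/\mathcal W\big).$$
The expectation of $\chi$ is the failure probability just bounded. Moreover, $\mathcal W$ is the density of $z$ with respect to $\mathcal N(0,\beta^{-1}I_n)$, so $\mathbb E[1/\mathcal W]=1$. Hence $\mathcal E(F)$ is negligible for every codebook.

**Property (P2).** Obtain $F^-$ by deleting the term of $X$. For $\beta\le\beta_0$, this term is either absent or has relative weight at most $e^{-g}$, so (7) applies. For $\beta>\beta_0$, Lemma 4 shows that a call of the blind run admits $X$ with negligible probability. When it does not, the two answers are equal. ∎

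### 5.5 Proof of Theorem 2

In parts (a) and (b), $\Delta$ denotes the square bracket in (5).

**(a)** Translate so that $X_0=0$. Put $\beta=\sqrt\kappa$, choose $\rho\in(0,1)$ with $\rho c>K(\sqrt\kappa)$, and set
$$\Theta=\sqrt{\rho c\beta}\,P^{1/2},\qquad B=\beta^{-1}\Theta A^\dagger,\qquad W=0.$$
For $p\in[1,\kappa]$, we have $K(p/\beta)\le K(\sqrt\kappa)<\rho c$. Hence
$$\Theta-\tfrac12(\beta I_n+P)\succeq aI_n$$
for some $a=a(\kappa,c)>0$.

The vector $\Delta$ is the mean of $\nu\propto e^f\mu$, where
$$f(x)=\langle\Theta X+\xi,x\rangle-\tfrac\beta2\|x\|^2$$
and $\xi\sim\mathcal N(0,\rho\beta I_n)$ is independent of $X$. Lemma 6 and Jensen's inequality give
$$\mathbb E\log\int e^fd\mu\le\mathbb E\Big[\langle X,\Theta\Delta\rangle-\frac{(1-\rho)\beta}2\|\Delta\|^2\Big]. \tag{15}$$

For a lower bound, let $\mu_1$ be the posterior given an auxiliary observation $Z_1$ whose noise is independent of $\xi$. Let $\bar X$ be its mean. The Gibbs variational inequality states that
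$$\log\int e^fd\mu\ge\int f\,d\mu_1-\mathrm{KL}(\mu_1\|\mu).$$
The expected relative entropy is the mutual information of $X$ and $Z_1$. Comparison with $\mathcal N(0,P^{-1})$ bounds it by $\frac12\mathbb E\|X\|_P^2$. Also $\mathbb E\langle\Theta X,\bar X\rangle=\mathbb E\|X\|_\Theta^2-\mathbb E\|X-\bar X\|_\Theta^2$. The left side of (15) is therefore at least
$$a\,\mathbb E\|X\|^2-\|\Theta\|\operatorname{mmse}(\mu).$$

Take $\Gamma=\vartheta\Theta$ with $\vartheta=(1-\rho)\beta/\|\Theta\|^2$. Expanding the square and using (15) yields
$$\mathbb E\|\Gamma\Delta-X\|^2\le(1-2\vartheta a)\,\mathbb E\|X\|^2+2\vartheta\|\Theta\|\operatorname{mmse}(\mu).$$

**(b)** Choose $\beta>\kappa$ and $\rho\in(0,1)$ such that
$$\frac{\big(\beta-\frac\rho2(\beta-p)\big)^2}{cp}\le p+\rho(\beta-p)\qquad\text{for all }p\in[1,\kappa]. \tag{16}$$
At $(\beta,\rho)=(\kappa,1)$, this reads $K(\kappa/p)\le c$, which holds strictly. Compactness thus provides such a choice. Put
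$$\Lambda=\beta I_n-P,\qquad T=I_n-\frac{\rho}{2\beta}\Lambda,\qquad B=TA^\dagger .$$
Let $W$ have covariance $\beta^{-2}(P+\rho\Lambda)-T(cP)^{-1}T$, which is positive semidefinite by (16).

Write $v_0=X_0-X$. The input $z$ of the denoiser can be represented as
$$\beta(z-X)=\tfrac\rho2\Lambda v_0+\xi_1+\xi_2,$$
where $\xi_1\sim\mathcal N(0,P)$ and $\xi_2\sim\mathcal N(0,\rho\Lambda)$ are independent of each other and of $(X,X_0)$.

Let $\mu_1$ be the posterior given $X+P^{-1}\xi_1$, which is an observation at gain $1$. Let $\bar X$ be its mean, and put $m_\Lambda=\mathbb E\|\bar X-X\|_\Lambda^2\le\beta\operatorname{mmse}(\mu)$. The density of $\mu_1$ relative to $\mu$ is proportional to $\exp(\langle\xi_1,x-X\rangle-\frac12\|x-X\|_P^2)$. It follows that $D_\beta(z)$ is the mean of $\nu\propto e^f\mu_1$, with
$$f(x)=\tfrac\rho2\langle v_0,x-X\rangle_\Lambda+\langle\xi_2,x-X\rangle-\tfrac12\|x-X\|_\Lambda^2 .$$
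Since $\mathbb E\int\|x-X\|_\Lambda^2\,d\mu_1=2m_\Lambda$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\log\int e^fd\mu_1\ge-\tfrac\rho2\sqrt{m_\Lambda\,\mathbb E\|v_0\|_\Lambda^2}-m_\Lambda. \tag{17}$$

Apply Lemma 6 with $\nu_0=\mu_1$ and $\xi=\xi_2$. In terms of $y=x-X_0$,
$$f-\phi=\langle\xi_2,v_0\rangle-\frac{1-\rho}2\big(\|y\|_\Lambda^2+\|v_0\|_\Lambda^2\big)-\frac{2-\rho}2\langle v_0,y\rangle_\Lambda .$$
The first term has mean zero, and $\int y\,d\nu=\Delta$. Combining this with (17), Jensen's inequality and Young's inequality, we obtain
$$\mathbb E\Big[(2-\rho)\langle v_0,\Delta\rangle_\Lambda+(1-\rho)\|\Delta\|_\Lambda^2\Big]\le-\frac{1-\rho}2\,\mathbb E\|v_0\|_\Lambda^2+\Big(2+\frac1{2(1-\rho)}\Big)m_\Lambda. \tag{18}$$

Take $\Gamma=\vartheta\Lambda$ with $\vartheta=\frac{2(1-\rho)}{(2-\rho)\beta}$. Since $\Lambda\preceq\beta I_n$,
$$\|v_0+\Gamma\Delta\|^2\le\|v_0\|^2+\frac{2\vartheta}{2-\rho}\Big[(2-\rho)\langle v_0,\Delta\rangle_\Lambda+(1-\rho)\|\Delta\|_\Lambda^2\Big].$$
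Now (18) and $\Lambda\succeq(\beta-\kappa)I_n$ give (3), with
$$q=1-\frac{\vartheta(1-\rho)(\beta-\kappa)}{2-\rho}<1 .$$

**(c)** Take $\beta=\kappa$, $B=A^\dagger$, $\Gamma=I_n$ and $W\sim\mathcal N(0,\kappa^{-1}I_n-(cP)^{-1})$. The input of the denoiser is $X+\kappa^{-1/2}G$. Since $P^{-1}\succeq\kappa^{-1}I_n$, an observation at gain $1$ can be generated from this input by adding noise. Thus $D_\kappa$ has risk at most $\operatorname{mmse}(\mu)$, and using $F_\kappa$ adds at most $\mathcal E(F)$. ∎

## 6 Conclusions and future work

The dependence on the physics found in [1] persists beyond their iteration. Under (A1) and (A2), every method built on white-noise denoisers needs a gain of order $\kappa$, in the worst case over priors, to recover what the matched denoiser recovers in one call. If the denoisers are controlled only through their training loss, the optimal gain is attained by adding noise until it is white.

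Two questions remain. The first is whether exact denoisers permit complete recovery for every $c>K(\kappa)$, beyond the single contraction proved here. The second is which structural assumptions lower the thresholds. Our priors are exponentially large random codes, and we do not claim that a particular training procedure produces the denoisers of Theorem 1(c).
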